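# Beyond the Diagonal Penalty: Sharp Instance-Dependent Bounds for Distributionally Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For offline learning in $d$-rectangular linear robust MDPs with total variation uncertainty, the best known suboptimality bound is $\tilde O(\sqrt d)\cdot\Phi$ (Liu and Xu, 2024). The function $\Phi$ adds up the standard errors of the $d$ coordinates and takes a supremum over the uncertainty set. Both features have been regarded as intrinsic. We give an efficient algorithm, under the same assumptions and with a smaller sample threshold, whose bound never exceeds $\tilde O(1)\cdot\Phi$ and can be polynomially smaller than $\Phi$ itself. When the adversary's problem has no ties, both features disappear: the leading term is a Mahalanobis norm along the single worst-case kernel. We prove a local minimax lower bound for this term. We also show that each of the two kinds of ties brings the diagonal term back, even with two actions. This yields a family on which robust learning needs $\tilde\Omega(d)$ times more data than standard learning.

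## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses trajectories from a nominal environment to find a policy that remains good when the dynamics change. The $d$-rectangular linear distributionally robust MDP (DRMDP) is a basic model for this task on large state spaces. Each transition is a known mixture of $d$ unknown factor distributions, and an adversary may move each factor by $\rho$ in total variation (TV).

Suppose we have $K$ trajectories of length $H$, with feature coverage $\kappa$. The main theorem of Liu and Xu [1] bounds the suboptimality of their algorithm VA-DRPVI by

$$
\tilde O(\sqrt d)\cdot\Phi(s),\qquad \Phi(s)=\sup_{P\in\mathcal U}\sum_{h=1}^H\mathbb E^{\pi^\star,P}\Big[\sum_{i=1}^d\|\phi_i(s_h,a_h)\mathbf 1_i\|_{\Sigma_h^{\star-1}}\,\Big|\,s_1=s\Big],
$$

where $\mathcal U$ is the uncertainty set and $\Sigma_h^\star$ is the variance-weighted Gram matrix. They also give a family on which every algorithm loses $\Omega(\Phi)$.

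Besides the gap of $\sqrt d$, there is reason to doubt $\Phi$ itself. It lets no errors cancel across coordinates, and it charges for kernels that the adversary would never choose. We therefore ask:

*When can a robust learner do better than $\Phi$, and what quantity takes its place?*

Our contributions are as follows.

- **A smaller upper bound.** We propose the algorithm SW-DRPVI and prove a new instance-dependent bound (Theorem 5.1). It is at most $\tilde O(1)\cdot\Phi$ on every instance. On regular instances its leading term is
$$\tilde O\Big(\sqrt{\min\{d,\log|\mathcal A|\}}\Big)\sum_{h=1}^H\mathbb E^{\pi^\star,P^\star}\big[\|\phi(s_h,a_h)\|_{C_h}\big].$$
Here $P^\star$ is the worst-case kernel and $C_h$ is the joint covariance of the errors of the $d$ regressions.

- **A local lower bound.** The sum above is a lower bound near any regular instance with unique optimal actions, once each action is given a twin (Theorem 6.1). The constant depends only on the likelihood ratios between factors.

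- **The price of robustness.** Theorem 5.1 contains two corrections, one for ties among dual variables and one for ties among worst states. Both are necessary, even with two actions (Theorems 6.2 and 6.3). Liu and Xu suggested that the robust problem may be harder than the standard one, and Theorem 6.2 proves such a separation.

The improvement goes beyond the coefficient of $\Phi$. On one family in Theorem 6.3, $\Phi\gtrsim\rho H\sqrt{d/K}$, so the bound of [1] is at least of order $\rho Hd/\sqrt K$. Our bound there is $\tilde O(\rho H/\sqrt K)$, which is the minimax rate.

**Table 1.** Bounds up to logarithms. Here $L=\min\{H,1/\rho\}$, $D_h$ is the diagonal term in $\Phi$, and $M_h=\|\phi\|_{C_h}\le D_h$.

| Algorithm | Sample threshold | Suboptimality |
|---|---|---|
| VA-DRPVI [1] | $d^2H^6/\kappa+H^4/\kappa^2$ | $\sqrt d\,\sup_P\sum_h\mathbb E^{\pi^\star,P}D_h$ |
| SW-DRPVI, all instances | $H^2L^4/\kappa$ | at most $\sup_P\sum_h\mathbb E^{\pi^\star,P}D_h$ |
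| SW-DRPVI, regular instances | instance-dependent | $\sqrt{\min\{d,\log\lvert\mathcal A\rvert\}}\sum_h\mathbb E^{\pi^\star,P^\star}M_h+O(1/K)$ |

Two obstacles are specific to the robust problem. First, maximizing an empirical dual objective biases every coordinate upward, and these biases add up. We prevent this by confining each dual variable to a short window chosen on independent data. Second, a penalty smaller than the diagonal one may fail on a few states, and the adversary can jump to any state. We show that such a jump matters only at states of nearly minimal value, and we enlarge the penalty only there.

**Notations.** We write $\mu f=\int f\,d\mu$, $[f]_\alpha=\min\{f,\alpha\}$ and $\|y\|_A=\sqrt{y^\top Ay}$. The projection of $x$ onto an interval $I$ is $\{x\}_I$. The $i$-th basis vector is $\mathbf 1_i$, and $\mathbb I$ denotes an indicator. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides logarithms.

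## 2 Most Related Work

**Linear DRMDPs.** The model is due to Ma et al. [2], and Blanchet et al. [3] analyzed it through double pessimism. Concurrently with [1], Wang, Shi and Chi [4] obtained a variance-aware bound with the same coefficient $\sqrt d$. They also gave an unweighted bound with coefficient $\sqrt dH$ that needs no coverage, a regime we do not treat. Tang, Liu and Xu [5] studied a regularized variant. The bounds in [1, 4, 5] all use the diagonal term and a supremum over kernels. The hard family of [1] has $2^d$ actions and draws its difficulty from noisy rewards, so it does not isolate the effect of robustness.

**Techniques we build on.** We use variance-weighted regression [6], reference-advantage decomposition [7, 8] and the sandwich covariance estimator [9]. Confidence widths of order $\sqrt{\log|\mathcal A|}$ are familiar from linear bandits [10]. That a held-out quantile gives a conservative estimate with second-order error is known in sensitivity analysis and robust policy evaluation [11, 12]. Our reduced value function is a discounted form of iterated CVaR [13]; Lu et al. [14] use a related reformulation when the minimal value vanishes. Per-instance lower bounds for tabular offline RL appear in [15]. Theorem 6.2 adapts the moment-matching method of [16, 17].

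## 3 Problem Formulation

**The model.** The state space $\mathcal S$ and action space $\mathcal A$ may be infinite. As in [1], we take extrema over them to be attained and measurable. The rewards $r_h(s,a)\in[0,1]$ are known.

**Assumption 3.1.** There is a known map $\phi$ from $\mathcal S\times\mathcal A$ to the probability simplex of $\mathbb R^d$ such that $r_h=\phi^\top\theta_h$ and $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$. The factors $\mu_{h,i}$ are unknown probability measures.

Fix $\rho\in(0,1)$ and put $L=\min\{H,1/\rho\}$. The uncertainty set $\mathcal U$ is the product over $(h,s,a)$ of the sets
$$\Big\{\sum_i\phi_i(s,a)\mu_i':\ \mathrm{TV}(\mu_i',\mu_{h,i})\le\rho\text{ for all }i\Big\}.$$
Policies are Markov and may be randomized. Let $V_h^{\pi,P}$ be the value of $\pi$ under $P$, and let $V_h^\pi=\inf_{P\in\mathcal U}V_h^{\pi,P}$.

Since $\mathcal U$ is a product, the robust Bellman equations hold for every bounded reward [18]. There is a deterministic optimal policy $\pi^\star$, with value $V_h^\star$.

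**Offline dataset and the learning goal.** We observe $K$ independent trajectories of a behavior policy under $P^0$. Expectation under their law is $\mathbb E_b$. The goal is to make $\mathrm{SubOpt}(\hat\pi,s)=V_1^\star(s)-V_1^{\hat\pi}(s)$ small. We use the coverage assumption of [1]. Like VA-DRPVI, our algorithm takes $\kappa$ as an input.

**Assumption 3.2.** For all $h$, $\bar\Lambda_h:=\mathbb E_b[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$, where $\kappa>0$.

Let $\sigma_h^2(s,a)=\max\{1,\mathrm{Var}_{P_h^0(\cdot|s,a)}V_{h+1}^\star\}$ and $\bar\Sigma_h=\mathbb E_b[\phi\phi^\top/\sigma_h^2]$. The matrix in $\Phi$ is
$$\Sigma_h^\star=H^{-2}I+\sum_{\tau=1}^K(\phi\phi^\top/\sigma_h^2)(s_h^\tau,a_h^\tau).$$

## 4 Warmup: The Structure of the Robust Bellman Operator

For bounded $f$, define
$$G_{h,i}(f,\alpha)=\mu_{h,i}[f]_\alpha-\rho\alpha,\qquad T_{h,i}f=\max_{\alpha\in\mathbb R}G_{h,i}(f,\alpha),\qquad \mathbb B_hf=r_h+\sum_i\phi_iT_{h,i}f.$$
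The function $G_{h,i}(f,\cdot)$ is concave with right derivative $\mu_{h,i}(f>\alpha)-\rho$. Its maximum is therefore attained in $[\min f,\max f]$. Strong duality for TV balls ([19]; see also [1]) states that
$$\inf_{\mathrm{TV}(\mu',\mu_{h,i})\le\rho}\mu'f=T_{h,i}f+\rho\min f.\tag{1}$$
Directly from the definition, $T_{h,i}$ is monotone and $T_{h,i}(f+t)=T_{h,i}f+(1-\rho)t$ for constants $t$. Moreover,
$$|T_{h,i}f-T_{h,i}f'|\le(1-\rho)\|f-f'\|_\infty,\qquad T_{h,i}f-T_{h,i}f'\le\mu_{h,i}(f-f')_+.\tag{2}$$

Define the *reduced value* by $W_{H+1}^\pi=0$ and $W_h^\pi(x)=\mathbb E_{a\sim\pi_h(\cdot|x)}\mathbb B_hW_{h+1}^\pi(x,a)$. Define $W_h^\star$ in the same way with a maximum over $a$.

**Lemma 4.1 (Restart identity).** For every bounded reward and every policy,
$$V_h^\pi=W_h^\pi+\rho\sum_{t=h+1}^H\min W_t^\pi.$$
The same identity relates $V^\star$ to $W^\star=W^{\pi^\star}$. For rewards in $[0,1]$, we have $0\le W_h^\pi\le W_h^\star\le L$.

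Thus the adversary's ability to reach arbitrary states enters only through $\min W_t^\pi$. The lemma also gives $\sigma_h\le L$, which is the range shrinkage of [1].

The next lemma shows that a good dual variable for one function gives a good window for every nearby function. No smoothness is needed.

**Lemma 4.2 (Dual window).** If $\|f-f'\|_\infty\le\eta$, then for every $\alpha'$,
$$0\le T_{h,i}f-\max_{|\alpha-\alpha'|\le\eta}G_{h,i}(f,\alpha)\le T_{h,i}f'-G_{h,i}(f',\alpha').$$

## 5 Robust Pessimistic Value Iteration with a Sandwich Penalty

**Intuition.** Coordinate $i$ of the robust backup regresses the next value, truncated at its own dual variable. The $d$ regressions have different targets but share one sample. Their errors thus have a joint covariance, which we can estimate and use as the penalty.

**Parameters.** For $\delta\in(0,1)$ and absolute constants $c_0,\dots,c_4$, set
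$$\iota=6\log\frac{2dHK}{\delta},\qquad u=\sqrt{\frac{\iota}{\kappa K}},\qquad\varepsilon=c_0Lu,\qquad\eta=c_2\sqrt HL^2u.$$
For $B\subseteq\mathcal S$, let
$$N(x;B)=\begin{cases}\min\{d,\log(e|\mathcal A||B|)\},&x\in B,\\ \min\{d,\log(e|\mathcal A|)\},&x\notin B.\end{cases}$$

**Function approximation mechanism.** Take step-$h$ transitions $(s_\tau,a_\tau,s_\tau')$ and a weight function $v\ge1$. Write $\phi_\tau$ and $v_\tau$ for the values at $(s_\tau,a_\tau)$. Weighted least squares gives
$$\Sigma=\sum_\tau\frac{\phi_\tau\phi_\tau^\top}{v_\tau},\qquad w_\tau=\frac{\Sigma^{-1}\phi_\tau}{v_\tau},\qquad\hat\mu_if=\sum_\tau w_{\tau,i}f(s_\tau').\tag{3}$$

We assume that $4H$ divides $K$, and we split the trajectories into four equal parts. Parts 1 and 4 are each cut into $H$ equal batches, and step $h$ uses batch $h$ with $v=1$. Parts 2 and 3 are used whole at every step, with the weights $v_h$ defined below. A superscript $(j)$ indicates part $j$. If some $\Sigma$ is singular, the algorithm returns an arbitrary policy.

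**Algorithm 1 (SW-DRPVI).**

1. *Pilot.* Set $W_{H+1}'=0$. For $h=H,\dots,1$, let $\hat P_h=\sum_i\phi_i\hat\mu_{h,i}^{(1)}$ and
$$W_h'=\Big\{\max_a\Big(r_h+\sum_i\phi_i\max_{\alpha\in[0,L]}\big(\hat\mu_{h,i}^{(1)}[W_{h+1}']_\alpha-\rho\alpha\big)\Big)\Big\}_{[0,L]},$$
$$v_h=\max\Big\{1,\ \hat P_h\big((W_{h+1}')^2\big)-\{\hat P_hW_{h+1}'\}_{[0,L]}^2\Big\}.$$
Let $\hat B_1=\emptyset$, and let $\hat B_h=\{x:W_h'(x)\le\min W_h'+2\eta\}$ for $h\ge2$. Put $\hat N_h=N(\cdot\,;\hat B_h)$.

2. *Dual variables.* Let $\alpha_{h,i}'$ maximize $\hat\mu_{h,i}^{(2)}[W_{h+1}']_\alpha-\rho\alpha$ over $[0,L]$. Put $g_{h,i}'=[W_{h+1}']_{\alpha_{h,i}'}$.

3. *Penalty.* On part 3, let $\hat X_{\tau,i}=w_{\tau,i}\big(g_{h,i}'(s_\tau')-\hat P_hg_{h,i}'(s_\tau,a_\tau)\big)$ and $\hat C_h=\sum_\tau\hat X_\tau\hat X_\tau^\top$. Put
$$\Gamma_h=\min\Big\{c_1\sqrt\iota\sum_i\phi_i\|\mathbf 1_i\|_{(\Sigma_h^{(3)})^{-1}},\ \ c_3\Big(\sqrt{\iota\hat N_h}\,\|\phi\|_{\hat C_h}+\hat N_h\eta^2\Big)\Big\}.$$

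4. *Value iteration.* Set $\hat W_{H+1}=0$. For $h=H,\dots,1$, let
$$\nu_{h,i}=\hat\mu_{h,i}^{(3)}g_{h,i}'+\max_{|\alpha-\alpha_{h,i}'|\le\eta}\Big(\hat\mu_{h,i}^{(4)}\big([\hat W_{h+1}]_\alpha-g_{h,i}'\big)-\rho\alpha\Big).$$
Put $\hat Q_h=r_h+\phi^\top\nu_h-\Gamma_h$ and $\hat W_h=\{\max_a\hat Q_h\}_{[0,L]}$. Let $\hat\pi_h$ be greedy for $\hat Q_h$.

**The quantities in the bound.** Let
$$p_{h,i}(t)=\mu_{h,i}(W_{h+1}^\star>t),\qquad \alpha_{h,i}^\star=\min\{t:p_{h,i}(t)\le\rho\},\qquad g_{h,i}=[W_{h+1}^\star]_{\alpha_{h,i}^\star}.$$
Thus $\alpha_{h,i}^\star$ is the smallest optimal dual variable. The length of the interval of nearly optimal ones is
$$\ell_{h,i}=\mathrm{Leb}\{t\in[0,L]:|p_{h,i}(t)-\rho|\le\varepsilon\}.$$
Define a random vector $X_h$ and a matrix $C_h$ by
$$X_{h,i}=\frac{(\bar\Sigma_h^{-1}\phi(s_h,a_h))_i}{\sigma_h^2(s_h,a_h)}\big(g_{h,i}(s_{h+1})-P_h^0g_{h,i}(s_h,a_h)\big),\qquad C_h=\frac{\mathbb E_b[X_hX_h^\top]}K.$$
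With the standard errors $\omega_{h,i}=\|\mathbf 1_i\|_{(K\bar\Sigma_h)^{-1}}$, define three functions of $(s,a)$:
$$D_h=\sum_i\phi_i\omega_{h,i},\qquad M_h=\|\phi\|_{C_h},\qquad R_h=\sum_i\phi_i\omega_{h,i}\ell_{h,i}.$$
Finally, let $B_1=\emptyset$ and $B_h=\{x:V_h^\star(x)\le\min V_h^\star+3\eta\}$ for $h\ge2$. Put $N_h=N(\cdot\,;B_h)$.

**Theorem 5.1.** There are absolute constants $c,c_0,\dots,c_4$ with the following property. Suppose Assumptions 3.1 and 3.2 hold and $K\ge c_4H^2L^4\iota/\kappa$. Then for each $s$, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi,s)\le\sup_{P\in\mathcal U}\Big\{\sum_{h=1}^H\mathbb E^{\pi^\star,P}[\gamma_h(s_h,a_h)\mid s_1=s]-\big(V_1^{\pi^\star,P}(s)-V_1^\star(s)\big)\Big\},\tag{4}$$
where
$$\gamma_h=c\min\Big\{\sqrt\iota\,D_h,\ \ \sqrt{\iota N_h}\,(M_h+R_h)+N_h\eta^2\Big\}.$$

The subtracted term in (4) is nonnegative, so only kernels that are nearly worst-case contribute. The term $\eta^2=\tilde O(HL^4/(\kappa K))$ is of second order. Dropping the subtracted term and keeping only the first entry of the minimum already closes the gap in [1].

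**Corollary 5.2.** Under the same conditions, $\mathrm{SubOpt}(\hat\pi,s)\lesssim\sqrt\iota\,\Phi(s)$ with probability at least $1-2\delta$.

**Remark 5.3 (Size of $M_h$).** Truncation does not increase variance. Hence $(C_h)_{ii}\le\omega_{h,i}^2$, and $M_h\le D_h$ always. The gap can be large.

- If the logged features are basis vectors, then $C_h$ is diagonal and $M_h^2\le\sum_i\phi_i^2\omega_{h,i}^2$. This can be as small as $D_h^2/d$.
- If the dual variables at step $h$ coincide, then $M_h\le\|\phi\|_{(K\bar\Sigma_h)^{-1}}$, the norm used for standard linear MDPs [8]. For example, let $d=2$ and $\sigma_h=1$, and let the logged features be $(\frac12\pm t,\frac12\mp t)$ with equal probability. At $\phi=(\frac12,\frac12)$ we get $M_h\le K^{-1/2}$, whereas $D_h\ge K^{-1/2}/(2t)$.

**Remark 5.4 (Computation).** Each dual objective is piecewise linear and is maximized exactly by sorting. The algorithm uses $O(HK(|\mathcal A|d^2+d\log K))$ operations, apart from finding $\min W_h'$ and $|\hat B_h|$. One may instead take $\hat B_h=\mathcal S$ for all $h\ge1$, which needs no search over states. The same proof then gives Theorem 5.1 with $B_h=\mathcal S$, and Corollary 5.2 unchanged, for all $s$ simultaneously.

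The correction $R_h$ is negligible at almost every radius, for every nominal model.

**Proposition 5.5.** Fix the nominal model, the behavior policy and $\delta$. For all but countably many $\rho$, we have $\sqrt K\max_h\|R_h\|_\infty\to0$ as $K\to\infty$. Moreover, for every $K$,
$$\int_0^1\max_h\|R_h\|_\infty\,d\rho\lesssim\frac{dH^4\sqrt\iota}{\kappa K}.$$

Call an instance *regular* if:

- $\mathcal S$ and $\mathcal A$ are finite;
- $V_h^\star$ is injective for $2\le h\le H$;
- $p_{h,i}(t)\ne\rho$ for all $h,i,t$.

In a regular instance, let $P^\star$ be the worst-case kernel. It moves the highest-valued mass $\rho$ of each factor to the minimizer of $V_{h+1}^\star$. Define
$$\Psi(s)=\sum_{h=1}^H\mathbb E^{\pi^\star,P^\star}\big[\|\phi(s_h,a_h)\|_{C_h}\mid s_1=s\big].$$

**Corollary 5.6.** Let $N=\min\{d,\log(e|\mathcal A|)\}$. On a regular instance, for all sufficiently large $K$, with probability at least $1-\delta$,
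$$\mathrm{SubOpt}(\hat\pi,s)\lesssim\sqrt{\iota N}\,\Psi(s)+HN\eta^2.$$

## 6 Information-Theoretic Lower Bounds

All instances in this section satisfy Assumptions 3.1 and 3.2. Their rewards are known and deterministic, and the adversary acts at every step. For a family $\mathcal M$, define the minimax risk
$$\mathfrak R(\mathcal M,s)=\inf_{\hat\pi}\sup_{\mathcal M}\mathbb E\,\mathrm{SubOpt}(\hat\pi,s).$$

**The leading term.** A fixed finite instance with unique optimal actions is eventually solved exactly. A local lower bound of order $K^{-1/2}$ therefore needs competing actions.

The *double* of an instance has actions $(a,+)$ and $(a,-)$, with features $(\phi(s,a),0)$ and $(0,\phi(s,a))$ in $\mathbb R^{2d}$. Both blocks carry the original factors and rewards, and the behavior policy draws the sign uniformly. Doubling preserves values and regularity, and multiplies $\Psi$ by $\sqrt2$.

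**Theorem 6.1.** Take any regular instance with a unique optimal action at each $(h,x)$. Suppose $\mu_{h,i}\le\chi\mu_{h,j}$ for all $h,i,j$. Let $\mathcal M_K$ consist of the instances obtained from its double by moving each factor by at most $a_0/\sqrt K$ in TV. For a sufficiently large constant $a_0$ depending on the instance, as $K\to\infty$,
$$\frac{\Psi(s)}{100\,\chi^{3/2}}-O(K^{-1})\ \le\ \mathfrak R(\mathcal M_K,s)\ \lesssim\ \sqrt{N\log K}\,\Psi(s)+o(K^{-1/2}).$$
Algorithm 1 attains the upper bound.

**The corrections.** The first kind of tie is among dual variables.

**Theorem 6.2.** Let $d$ exceed an absolute constant, and let $\rho\in(0,3/4]$ and $K\ge2d/\rho$. There are a family $\mathcal M$ with $H=2$, two actions and $\kappa=1/(4d)$, and a state $s$, such that
$$\mathfrak R(\mathcal M,s)\gtrsim\frac1{\log d}\sqrt{\frac{\rho d}K}.$$
On this family, $M_1(s,\cdot)\lesssim K^{-1/2}$ and $M_2=0$. The minimax risk of the non-robust problem on the same family is $O(K^{-1/2})$.

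Taking $\rho$ constant and $K$ a large polynomial in $d$ shows that $R_h$ cannot be deleted from Theorem 5.1. It also shows that robustness can multiply the squared risk by $d/\log^2d$.

The second kind of tie is among worst states.

**Theorem 6.3.** Let $H\ge3$, $\rho\in(0,3/4]$ and $K\ge d$, and let $n$ be an integer with $4\le n\le e^{d/1000}$. There are a family $\mathcal M$ with two actions and $\kappa=1/(4d)$, and a state $s$, such that
$$\mathfrak R(\mathcal M,s)\gtrsim\rho H\sqrt{\frac{\log n}K}.$$
For $K$ above a polynomial in $d$, $H$, $1/\rho$ and $\log(1/\delta)$, this family has the following properties:

- $R_h=0$ and $|B_h|\le n$;
- the right side of (4) is $\lesssim\rho H\sqrt{\iota\log n/K}+H\eta^2\log n$;
- with probability at least $1-\delta$, $\rho H\sqrt{d/K}\lesssim\Phi(s)\lesssim H\sqrt{d/K}$.

So the dependence of $N_h$ on $|B_h|$ is sharp. The case of constant $\rho$ and $\log n\asymp d$ shows that Corollary 5.2 is tight up to $\sqrt\iota$.

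## 7 Conclusions

The uncertainty function $\Phi$ is attainable with a logarithmic coefficient, but it is only a worst-case measure of difficulty. Without ties, it gives way to a Mahalanobis norm along one kernel. Ties among dual variables or among worst states can restore the diagonal term.

Two limitations remain. We retain the coverage assumption of [1]. Also, Theorem 6.1 is asymptotic, concerns doubled instances and loses a factor $\chi^{3/2}$, so we do not claim optimality at every instance.

## A Proof of Theorem 5.1

Put $\eta_0=\sqrt HL^2u$ and $K_0=K/4$. We choose $c_0,\dots,c_4\ge1$ in this order. The constant $c_4$ is so large that $\eta\sqrt H\le1$ and $\eta_0$ is below any absolute constant required. Hidden constants do not depend on the $c_j$ unless stated. We drop $h$ when it is fixed.

Since $\kappa L^{-2}I\preceq\bar\Sigma\preceq\bar\Lambda\preceq I$,
$$K^{-1/2}\le\omega_i\le L/\sqrt{\kappa K},\qquad\sqrt\iota\,L\omega_i\le\eta_0.\tag{5}$$

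Condition on the pairs $(s_\tau,a_\tau)$ in (3), which we call the design. The next states are then independent. Since $\sum_\tau w_\tau\phi_\tau^\top=I$, the estimate $\hat\mu_if$ is unbiased for $\mu_if$ whenever $f$ and $v$ are computed from other trajectories. Also,
$$\|w_{\cdot,i}\|_2^2\le\sum_\tau w_{\tau,i}^2v_\tau=(\Sigma^{-1})_{ii}.\tag{6}$$

The concentration events below have total failure probability $O(d^2H^2e^{-\iota/2})\le\delta$. We work on their intersection.

**Step 1: the pilot.** By Lemma E.2, each batch of parts 1 and 4 has $\Sigma\succeq K\bar\Lambda/(8H)$. Its weights therefore satisfy
$$\|w_{\cdot,i}\|_2\le\sqrt{8H}\min\{\omega_i,(\kappa K)^{-1/2}\}.\tag{7}$$
The function $W_{h+1}'$ is independent of batch $h$. Integrating the bound of Lemma E.3 over $t$ gives
$$\sup_{\alpha\in[0,L]}\big|(\hat\mu_i^{(1)}-\mu_i)[W_{h+1}']_\alpha\big|\lesssim\eta_0/L,\qquad\big|(\hat\mu_i^{(1)}-\mu_i)(W_{h+1}')^2\big|\lesssim\eta_0.\tag{8}$$
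Backward induction, using (2) and $\sum_{j<H}(1-\rho)^j\le L$, gives
$$\|W_h'-W_h^\star\|_\infty\lesssim\eta_0.\tag{9}$$
By (8), $|v_h-\max\{1,\mathrm{Var}\,W_{h+1}'\}|\lesssim\eta_0$. Standard deviation is Lipschitz in the supremum norm, and $\sigma_h\ge1$. So (9) yields
$$|v_h/\sigma_h^2-1|\lesssim\eta_0,\qquad\mathrm{Var}\,W_{h+1}'\le2v_h.\tag{10}$$

**Step 2: the weighted regressions.** Consider part 2 or part 3. Apply Lemma E.2 to $\sum_\tau\phi_\tau\phi_\tau^\top/\sigma_\tau^2$ with accuracy $\sqrt{12}Lu$, and use (10). This gives
$$(1-O(\eta_0))K_0\bar\Sigma\preceq\Sigma\preceq(1+O(\eta_0))K_0\bar\Sigma.\tag{11}$$
Hence $(\Sigma^{-1})_{ii}\asymp\omega_i^2$, and
$$\|w_{\cdot,i}\|_2\lesssim\omega_i,\qquad|w_{\tau,i}|\lesssim\frac{\omega_iL}{\sqrt{\kappa K}},\qquad\|w_\tau\|_2\lesssim\frac{L^2}{\kappa K}.\tag{12}$$

Fix $\alpha\in[0,L]$. By (6) and (10), the conditional variance of $\hat\mu_i[W_{h+1}']_\alpha$ is $O(\omega_i^2)$. Bernstein's inequality (Lemma E.1) gives
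$$\big|(\hat\mu_i-\mu_i)[W_{h+1}']_\alpha\big|\lesssim\sqrt\iota\,\omega_i(1+L^2u)\lesssim\sqrt\iota\,\omega_i.\tag{13}$$

We also compare $w_\tau$ with the population weights $\bar w_\tau=A\phi_\tau/\sigma_\tau^2$, where $A=(K_0\bar\Sigma)^{-1}$. We have
$$w_\tau-\bar w_\tau=(\Sigma^{-1}-A)\phi_\tau/v_\tau+(1-v_\tau/\sigma_\tau^2)A\phi_\tau/v_\tau.$$
For every $y$, $\sum_\tau(y^\top\phi_\tau/v_\tau)^2\le\|y\|_\Sigma^2$. So (10) and (11) imply
$$\|w_{\cdot,i}-\bar w_{\cdot,i}\|_2\lesssim\|(\Sigma^{-1}-A)\mathbf 1_i\|_\Sigma+\eta_0\|A\mathbf 1_i\|_\Sigma\lesssim\eta_0\omega_i.\tag{14}$$

**Step 3: the dual variables.** Write $f'=W_{h+1}'$ and $Z(\alpha)=(\hat\mu_i^{(2)}-\mu_i)[f']_\alpha$. By Lemma E.3, $Z$ is Lipschitz with constant $O(\sqrt\iota\,\omega_i)$. By (5), we can choose $c_0$ so that this constant is at most $\varepsilon$. Applying (13) at the integers of $[0,L]$ then gives $\sup_{[0,L]}|Z|\lesssim\sqrt\iota\,\omega_i$.

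Let $p'(t)=\mu_i(f'>t)$. The point $\alpha_i'$ maximizes $G_i(f',\cdot)+Z$ on $[0,L]$. Comparing one-sided slopes, and using that $p'$ is nonincreasing, gives
$$p'(t)\le\rho+\varepsilon\quad(t>\alpha_i'),\qquad p'(t)\ge\rho-\varepsilon\quad(t<\alpha_i').$$
The first statement is trivial if $\alpha_i'=L$, and the second is trivial if $\alpha_i'=0$.

Let $e_0=\|f'-W_{h+1}^\star\|_\infty$.

- If $\alpha_i^\star\le t<\alpha_i'-e_0$, then $\rho\ge p_i(t)\ge p'(t+e_0)\ge\rho-\varepsilon$.
- If $\alpha_i'+e_0<t<\alpha_i^\star$, then $\rho<p_i(t)\le p'(t-e_0)\le\rho+\varepsilon$.

In both cases $t$ is counted in $\ell_i$. Therefore $|\alpha_i'-\alpha_i^\star|\le\ell_i+e_0$, and (9) gives
$$\|g_i'-g_i\|_\infty\lesssim\ell_i+\eta_0.\tag{15}$$
The same argument applies to an exact maximizer $\alpha^\circ\in[0,L]$ of $G_i(f',\cdot)$. Thus $|\alpha_i'-\alpha^\circ|\le2(\ell_i+e_0)$, and
$$\Delta_i:=T_if'-G_i(f',\alpha_i')\le Z(\alpha_i')-Z(\alpha^\circ)\lesssim\sqrt\iota\,\omega_i\min\{1,\ell_i+\eta_0\}.\tag{16}$$

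**Step 4: the reference error.** Let $\xi_i=(\hat\mu_i^{(3)}-\mu_i)g_i'$. Since $\alpha_i'$ is independent of part 3, (13) gives $|\xi_i|\lesssim\sqrt\iota\,\omega_i$. On part 3, define
$$Y_{\tau,i}=w_{\tau,i}\big(g_i'(s_\tau')-P^0g_i'(s_\tau,a_\tau)\big),\qquad\bar X_{\tau,i}=\bar w_{\tau,i}\big(g_i(s_\tau')-P^0g_i(s_\tau,a_\tau)\big).$$
Both vectors have norm at most some $b\lesssim L^3/(\kappa K)$, and $\iota b\lesssim\eta_0^2$. The $\bar X_\tau$ are i.i.d., with $\sum_\tau\mathbb E\bar X_\tau\bar X_\tau^\top=4C_h$.

Condition on parts 1 and 2 and on the design of part 3. Then $\xi=\sum_\tau Y_\tau$ is a sum of independent centered vectors. Let $S=\mathrm{Cov}(\xi)+12\iota b^2I$, using the conditional covariance.

Write $\|\phi\|_Y^2=\sum_\tau(\phi^\top Y_\tau)^2$, and similarly for $\bar X$. Lemma E.2, with accuracy $1/2$ and $\lambda=12\iota b^2$, gives
$$\|\phi\|_S\lesssim\|\phi\|_Y+\sqrt\iota\,b,\qquad\|\phi\|_{\bar X}\lesssim M_h+\sqrt\iota\,b.$$
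The triangle inequality in $\mathbb R^{K_0}$, with (8), (12), (14) and (15), gives
$$\big|\|\phi\|_{\hat C}-\|\phi\|_Y\big|\lesssim\eta_0D_h,\qquad\big|\|\phi\|_Y-\|\phi\|_{\bar X}\big|\lesssim R_h+L\eta_0D_h.$$
Combining these with (5), we obtain for all $(x,a)$
$$\sqrt\iota\,\|\phi\|_S\lesssim\sqrt\iota\,\|\phi\|_{\hat C}+\eta_0^2\lesssim\sqrt\iota\,(M_h+R_h)+\eta_0^2.\tag{17}$$

For fixed $y$ and $m\ge1$, Lemma E.1 gives
$$|y^\top\xi|\le\sqrt{2m\iota}\,\|y\|_S+m\iota b\|y\|_2$$
except with probability $2e^{-m\iota}$. We use this in two ways.

- It holds simultaneously for any $e^{m-1}$ fixed vectors, except with probability $2e^{-\iota}$.
- With $m=1$ and $y=S^{-1/2}\mathbf 1_j$ for $j\le d$, it gives $\|\xi\|_{S^{-1}}\lesssim\sqrt{d\iota}$, except with probability $2de^{-\iota}$. This controls all $y$ at once.

Call a state $x$ *good* at step $h$ if, for a suitable absolute constant $c'$ and all $a$,
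$$|\phi(x,a)^\top\xi|\le c'\Big(\sqrt{\iota\hat N_h(x)}\,\|\phi(x,a)\|_S+\iota\hat N_h(x)b\Big).\tag{18}$$
Let $E_h$ be the set of the other states. By the two bullets, each fixed state lies in $E_h$ with conditional probability at most $2de^{-\iota}$. The same bound holds for the event $E_h\cap\hat B_h\ne\emptyset$, because $\hat B_h$ depends only on part 1. By Fubini's theorem and Markov's inequality, we may therefore assume that
$$s\notin E_1,\qquad E_h\cap\hat B_h=\emptyset,\qquad\mu_{h-1,i}(E_h)\le e^{-\iota/2}\quad(h\ge2,\ i\le d).\tag{19}$$

**Step 5: the Bellman error.** Let $\zeta_h=r_h+\phi^\top\nu_h-\mathbb B_h\hat W_{h+1}$, so that $\hat Q_h=\mathbb B_h\hat W_{h+1}+\zeta_h-\Gamma_h$. We take $c_2$ large enough that (9) is at most $\eta/2$. We show by backward induction that
$$\|\hat W_h-W_h^\star\|_\infty\le\eta/2.\tag{20}$$

Suppose (20) holds at step $h+1$. Then $\|\hat W_{h+1}-W_{h+1}'\|_\infty\le\eta$. Both $\hat W_{h+1}$ and $g_i'$ are independent of batch $h$ of part 4. Apply Hoeffding's inequality at $\alpha=\alpha_i'$, and Lemma E.3 across the window. By (7),
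$$\sup_{|\alpha-\alpha_i'|\le\eta}\big|(\hat\mu_i^{(4)}-\mu_i)([\hat W_{h+1}]_\alpha-g_i')\big|\lesssim\eta\sqrt\iota\,\|w_{\cdot,i}\|_2\lesssim\min\{\sqrt\iota\,\omega_i,\eta^2\}.$$
Lemma 4.2 now yields
$$\nu_i-T_i\hat W_{h+1}=\xi_i+a_i-\Delta_i',\qquad|a_i|\lesssim\min\{\sqrt\iota\,\omega_i,\eta^2\},\qquad0\le\Delta_i'\le\Delta_i.\tag{21}$$

By (16), $|\zeta_h|\lesssim\sqrt\iota D_h$ everywhere. Choose $c_1$ so that the first entry of $\Gamma_h$ is at least $|\zeta_h|$. Then $|\zeta_h-\Gamma_h|\lesssim c_1Lu$. Enlarging $c_2$ if necessary,
$$|\zeta_h-\Gamma_h|\le\eta/(2L)\le1\quad\text{everywhere}.\tag{22}$$
Summing these errors over steps $h,\dots,H$ with (2) proves (20).

Since $\mathbb B_h\hat W_{h+1}\ge0$, we also have
$$\hat W_h(x)\le\big(\mathbb B_h\hat W_{h+1}+(\zeta_h-\Gamma_h)_+\big)(x,\hat\pi_h(x)).\tag{23}$$
By (2) and (22), $\hat W_h\le W_h^{\hat\pi}+\eta/2$. Together with (20), this gives
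$$W_h^{\hat\pi}\ge W_h^\star-\eta\quad\text{everywhere}.\tag{24}$$

Now let $x\notin E_h$. By (17) and (18), we can choose $c_3$ so that the second entry of $\Gamma_h$ is at least $|\phi^\top\xi|+\sum_i\phi_i|a_i|$. Since $\Delta_i'\ge0$, it follows that $\zeta_h\le\Gamma_h$.

In the other direction, $\Gamma_h-\zeta_h$ is at most twice the first entry of $\Gamma_h$. It is also at most twice the second entry plus $\sum_i\phi_i\Delta_i$. Since $\|W_h'-W_h^\star\|_\infty\le\eta/2$, we have $\hat B_h\subseteq B_h$, and hence $\hat N_h\le N_h$. Thus (16) and (17) give, for $c$ large enough,
$$0\le\Gamma_h(x,a)-\zeta_h(x,a)\le\gamma_h(x,a)\qquad(x\notin E_h,\ a\in\mathcal A).\tag{25}$$

**Step 6: suboptimality decomposition.** Let $\underline W$ and $\underline V$ be the reduced and robust values of $\pi^\star$ for the rewards $r_h-\gamma_h$. Then $\underline W_h\le W_h^\star\le L$.

Let $F_h$ be either $(\hat W_h-W_h^{\hat\pi})_+$ or $(\underline W_h-\hat W_h)_+$. In both cases, (2), (22) and (25) give
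$$F_h\le\mathbb I_{E_h}+\max_i\mu_{h,i}F_{h+1}.$$
The first case uses (23). The second uses $\hat W_h(x)\ge\min\{L,\hat Q_h(x,\pi_h^\star(x))\}$. By (19), $F_h\le\mathbb I_{E_h}+He^{-\iota/2}$. Therefore
$$W_h^{\hat\pi}(x)\ge\underline W_h(x)-2He^{-\iota/2}\qquad(x\notin E_h).$$

Suppose instead that $x\in E_h$ and $h\ge2$. Then $x\notin\hat B_h$ by (19), so $W_h^\star(x)>\min W_h^\star+\eta$. By (24), $W_h^{\hat\pi}(x)\ge\min W_h^\star\ge\min\underline W_h$. The two cases together give
$$\min W_h^{\hat\pi}\ge\min\underline W_h-2He^{-\iota/2}\qquad(h\ge2).$$

Apply Lemma 4.1 to both value functions, and recall that $s\notin E_1$. We obtain
$$V_1^{\hat\pi}(s)\ge\underline V_1(s)-2H^2e^{-\iota/2}\ge\underline V_1(s)-1/K.$$
By definition of the robust value, $V_1^\star(s)-\underline V_1(s)$ equals the right side of (4). Finally, $\gamma_1\ge1/K$ by (5), so doubling $c$ absorbs the term $1/K$. ∎

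## B Proofs of the Consequences

**Proof of Corollary 5.2.** By Lemma E.2, with probability at least $1-\delta$,
$$\tfrac12K\bar\Sigma_h\preceq\Sigma_h^\star\preceq3K\bar\Sigma_h\quad\text{for all }h.\tag{26}$$
Hence $D_h\asymp\sum_i\|\phi_i\mathbf 1_i\|_{\Sigma_h^{\star-1}}$. Use $\gamma_h\le c\sqrt\iota D_h$ in (4) and drop the subtracted term. ∎

**Proof of Proposition 5.5.** For $f\ge0$, the maximum defining $T_{h,i}f$ may be restricted to $\alpha\ge0$. So $T_{h,i}f$ is nonincreasing in $\rho$. By induction, so are $W_h^\star$ and $p_{h,i}(t)$. For fixed $t$, the map $\rho\mapsto p_{h,i}(t)-\rho$ thus decreases at rate at least one.

It follows that the sets $\{t:p_{h,i}(t)=\rho\}$ are disjoint for distinct $\rho$. Only countably many of them have positive measure. At every other radius, $\ell_{h,i}\to0$ as $\varepsilon\to0$. With (5), this proves the first claim.

It also follows that, for each $t\in[0,H]$, the radii with $|p_{h,i}(t)-\rho|\le c_0Hu$ have measure at most $2c_0Hu$. By Fubini's theorem, $\int_0^1\ell_{h,i}\,d\rho\le2c_0H^2u$. Sum over $(h,i)$ and use $\omega_{h,i}\le H/\sqrt{\kappa K}$. ∎

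**Proof of Corollary 5.6.** For large $K$, regularity gives $\ell_{h,i}=0$ and $|B_h|\le1$. Hence $R_h=0$ and $N_h=N$.

Since $\gamma_h\to0$ uniformly, $\underline V_h$ eventually orders the states as $V_h^\star$ does, for every $h\ge2$. Then $P^\star$ is a worst-case kernel for both rewards $r$ and $r-\gamma$. The right side of (4) therefore equals $\sum_h\mathbb E^{\pi^\star,P^\star}\gamma_h$. ∎

## C Proofs of the Information-Theoretic Lower Bounds

### C.1 Proof of Theorem 6.1

In this subsection, $O(\cdot)$ may depend on the instance.

**Upper bound.** On $\mathcal M_K$, the optimal values are within $O(K^{-1/2})$ of those of the double. By regularity, for large $K$ the order of the states is unchanged. So is the state whose value equals each optimal dual variable. Optimal policies still use the base action $\pi_h^\star(x)$.

Consequently, $KC_h$ and the worst-case kernel change by $O(K^{-1/2})$, and the proof of Corollary 5.6 applies uniformly over $\mathcal M_K$. Run Algorithm 1 with coverage parameter $\kappa/4$ and $\delta=1/K$.

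**Lower bound, Step 1: the perturbation.** Fix $h$ and write $\bar\mu=\mu_{h,1}$. Define
$$A(x)=\mathrm{diag}\big(g_i(x)-\bar\mu g_i\big)_{i\le d},\qquad J=\mathbb E_{\bar\mu}[A\bar\Lambda^{-1}A].$$
Any two mixtures of the factors have likelihood ratio at most $\chi$. Hence $\max\sigma^2\le\chi\min\sigma^2$. For every $y$,
$$K\|y\|_{C_h}^2\le\chi\,\mathbb E_{\bar\mu}\mathbb E_b\frac{(y^\top A\bar\Sigma^{-1}\phi)^2}{\sigma^4}\le\frac{\chi}{\min\sigma^2}\mathbb E_{\bar\mu}\|Ay\|_{\bar\Sigma^{-1}}^2\le\chi^2\|y\|_J^2.\tag{27}$$

Draw $\xi_h\in\mathbb R^d$ from the standard Gaussian law conditioned on $\|\xi_h\|_2\le10\sqrt d$, independently over $h$. With $J^\dagger$ the pseudoinverse, put
$$t=(8\chi K)^{-1/2},\qquad\psi(x)=\bar\Lambda^{-1}A(x)(J^\dagger)^{1/2}\xi_h.$$
Replace factor $(i,+)$ by $\mu_i+t\psi_i\bar\mu$, and leave factor $(i,-)$ unchanged. Since $\bar\mu\psi_i=0$ and $\bar\mu\le\chi\mu_i$, these are probability measures for large $K$. The resulting instance lies in $\mathcal M_K$ if $a_0$ is large.

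The mean of $g_i$ changes by $t\,\bar\mu(\psi_ig_i)=t(J^{1/2}\xi_h)_i$. As noted above, the dual variables of factors $(i,+)$ and $(i,-)$ equal the value of one and the same state. The truncated next value is within $O(K^{-1/2})$ of $g_i$. So the optimal robust Q-function of the perturbed instance satisfies
$$Q_h^\xi(x,(a,+))-Q_h^\xi(x,(a,-))=t\,\phi(x,a)^\top J^{1/2}\xi_h+O(1/K).\tag{28}$$

Suppose $\xi$ and $\xi'$ differ only at step $h$. By the chain rule, and by bounding each KL term by the chi-square divergence, their data laws satisfy
$$\mathrm{KL}\le(1+o(1))\frac{K\chi t^2}2\mathbb E_{\bar\mu}\|\psi-\psi'\|_{\bar\Lambda}^2\le(1+o(1))\frac{\|\xi_h-\xi_h'\|_2^2}{16}.\tag{29}$$

**Step 2: reduction to testing.** Let $P^\xi$ be the worst-case kernel for the perturbed optimal value $V^\xi$. Since $V_1^{\hat\pi}\le V_1^{\hat\pi,P^\xi}$, telescoping gives
$$\mathrm{SubOpt}(\hat\pi,s)\ge\sum_h\mathbb E^{\hat\pi,P^\xi}\big[V_h^\xi(s_h)-Q_h^\xi(s_h,a_h)\big].$$
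Let $q$ be the probability under $(\hat\pi,P^\xi)$ of ever using a base action other than $\pi^\star$. Such actions have gaps bounded away from zero, so $q=O(\mathrm{SubOpt})$.

Put $y_{h,x}=J_h^{1/2}\phi(x,\pi_h^\star(x))$. Let $l_h(x)$ be $t|y_{h,x}^\top\xi_h|$ times the probability that $\hat\pi_h(\cdot|x)$ picks the sign opposite to that of $y_{h,x}^\top\xi_h$. Then $l_h=O(K^{-1/2})$. By (28), the expected gap at $(h,x)$ is at least $l_h(x)-O(1/K)$.

By coupling, the laws of $s_h$ under $(\hat\pi,P^\xi)$ and $(\pi^\star,P^\star)$ are within $q+O(K^{-1/2})$ in TV. Exchanging them costs $O(qK^{-1/2})+O(1/K)$. Moving the first term to the left side and dividing gives
$$\mathrm{SubOpt}(\hat\pi,s)\ge\sum_h\mathbb E^{\pi^\star,P^\star}l_h(s_h)-O(1/K).\tag{30}$$

**Step 3: the testing error.** Fix $(h,x)$ with $y=y_{h,x}\ne0$. Reflecting $\xi_h$ across $y^\perp$ preserves the prior and flips the correct sign.

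The event $\frac12\le|y^\top\xi_h|/\|y\|_2\le1$ has Gaussian probability above $0.29$. The conditioning removes mass at most $0.01$, so its prior probability is at least $1/4$. On this event, the reflection moves $\xi_h$ by at most 2. By (29) and Pinsker's inequality, the two data laws are then within $1/2$ in TV. The average error probability over the pair is thus at least $1/4$.

With (27), the Bayes mean of $l_h(x)$ is at least
$$\frac{t\|y\|_2}{32}\ge\frac{M_h(x,\pi_h^\star(x))}{100\,\chi^{3/2}}.$$
Substituting into (30) completes the proof. ∎

### C.2 Construction of Hard Instances

Theorems 6.2 and 6.3 share one construction. The states are *probes* $y_1,\dots,y_d$, a state $z$, and *decision states* specified later. Let $U$ be the uniform law on the probes. Set
$$\phi(y_i,1)=\mathbf 1_1,\qquad\phi(y_i,2)=\mathbf 1_i,\qquad\phi(z,\cdot)=\mathbf 1_2,\qquad\theta_h=(1,\tfrac12,0,\dots,0),$$
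$$\mu_{h,i}=q_{h,i}U+(1-q_{h,i})\delta_z.$$
We take $q_{h,i}=1$ unless stated otherwise, and always for $i\le3$. The behavior policy starts from $U$ and chooses uniformly between the two actions.

At each step, the data are at a uniformly random probe with probability at least $1/2$, and otherwise at $z$. Thus $\bar\Lambda_h$ is diagonal, with entries at least $1/(4d)$. The entries with $i\ge3$ are at most $1/(2d)$.

Let $\Theta_{H+1}=0$ and $\Theta_h=1+(1-\rho)\Theta_{h+1}$. By induction, action 1 is optimal at the probes, $W_h^\star(y_i)=\Theta_h$, and $W_h^\star(z)=\Theta_h-\frac12$. For $h<H$,
$$T_{h,i}W_{h+1}^\star=(1-\rho)(\Theta_{h+1}-\tfrac12)+\tfrac12(q_{h,i}-\rho)_+.\tag{31}$$
Also $\sigma_h=1$. The matrix $C_h$ is diagonal with entries at most $4d/K$, and its first three entries vanish. Finally, $C_H=0$.

### C.3 Proof of Theorem 6.2

Let $m=d-3$, and let $k$ be the least even integer with $2^k\ge4d$. Take $\nu_0$, $\nu_1$ and $\delta_k$ from Lemma E.4. Put $v=\rho(1-\rho)$ and $\epsilon=\sqrt{vd/(2K)}$. The assumption on $K$ gives $\epsilon\le v$.

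For $i\ge4$, set $q_{1,i}=\rho+\epsilon t_i$ with unknown $t_i\in[-1,1]$. Define
$$F=\frac\epsilon m\sum_{i\ge4}(t_i)_+,\qquad F_0=\frac\epsilon2\big(\mathbb E_{\nu_0}t_++\mathbb E_{\nu_1}t_+\big),\qquad\lambda=\frac{1+\rho+F_0}4.$$
The only decision state is $s$, with
$$\phi(s,1)=\tfrac12\mathbf 1_1+\tfrac1{2m}\sum_{i\ge4}\mathbf 1_i,\qquad\phi(s,2)=\lambda\mathbf 1_1+(1-\lambda)\mathbf 1_3.$$
Then $M_1(s,\cdot)\lesssim K^{-1/2}$. By (31), the advantage of action 1 over action 2 is $(F-F_0)/4$.

Under prior $j\in\{0,1\}$, draw the $t_i$ independently from $\nu_j$. By symmetry of the $\nu_j$, the two prior means of $F-F_0$ are $\mp\epsilon\delta_k/2$. The variance of $F$ is at most $\epsilon^2/m$, and $\delta_k\gtrsim1/\log d$. For large $d$, Chebyshev's inequality shows that with probability at least $7/8$, $F-F_0$ has the sign of its mean and magnitude at least $\epsilon\delta_k/4$.

Next we compare the two mixtures of data laws. Only the step-1 transitions carry information. Condition on the step-1 design, in which coordinate $i\ge4$ appears $n_i\sim\mathrm{Bin}(K,1/(2d))$ times. Let $Y_1,\dots,Y_{n_i}$ indicate which of these transitions reach a probe. Their likelihood ratio relative to $\mathrm{Bernoulli}(\rho)$ is
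$$\prod_{l=1}^{n_i}\big(1+\epsilon t_i(Y_l-\rho)/v\big).$$
Expand it in the orthonormal products of the variables $(Y_l-\rho)/\sqrt v$. The terms of degree at most $k$ have the same mean under both priors. So the TV distance for coordinate $i$ is at most
$$\Big(\sum_{j>k}\binom{n_i}j(\epsilon^2/v)^j\Big)^{1/2}.$$
Since $\mathbb E\binom{n_i}j\le(K/(2d))^j$, Jensen's inequality bounds its mean by $(\sum_{j>k}4^{-j})^{1/2}\le2^{-k}$. The coordinates are conditionally independent, so the two mixtures are within $d2^{-k}\le1/4$ in TV.

Any test between the priors therefore has average error at least $3/8$. With probability at least $3/8-1/8$, the learner picks an action whose gap is at least $\epsilon\delta_k/16$. By Lemma 4.1,
$$\mathfrak R(\mathcal M,s)\ge\frac{\epsilon\delta_k}{64}\gtrsim\frac1{\log d}\sqrt{\frac{\rho d}K}.$$

In the non-robust problem, the advantage is $(\bar q-\rho-F_0)/4$, where $\bar q=m^{-1}\sum_{i\ge4}q_{1,i}$. Pool all step-1 samples with $i\ge4$. The fraction that reach a probe estimates $\bar q$ with mean absolute error $O(K^{-1/2})$. Acting greedily on this estimate has risk $O(K^{-1/2})$. ∎

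### C.4 Proof of Theorem 6.3

Let $m=\lfloor(d-3)/2\rfloor$. Label $2m$ of the coordinates $i\ge4$ as $(j,\pm)$, for $j\le m$.

Choose $\mathcal X\subset\{\pm1\}^m$ of size $n$ with $|\langle x,x'\rangle|\le m/8$ for all distinct $x,x'\in\mathcal X$. By Hoeffding's inequality, a random choice fails with probability at most $n^2e^{-m/128}<1$, so such a set exists.

Put $\epsilon=\sqrt{\log n/(280K)}\le1/16$. For unknown $\xi_h\in\mathcal X$, set $q_{h,(j,\pm)}=\frac78\pm\epsilon\xi_{h,j}$. The decision states are the points $x\in\mathcal X$, with
$$\phi(x,1)=\tfrac1{2m}\sum_j\mathbf 1_{(j,x_j)}+\tfrac12\mathbf 1_3,\qquad\phi(x,2)=\tfrac1{2m}\sum_j\mathbf 1_{(j,-x_j)}+\big(\tfrac12-\tfrac\epsilon4\big)\mathbf 1_3+\tfrac\epsilon4\mathbf 1_1.$$
The initial state is $s=y_1$.

Fix $2\le h<H$. By (31), the reduced optimal action values at $x$ are
$$b_h+\frac\epsilon4\cdot\frac{\langle x,\xi_h\rangle}m\qquad\text{and}\qquad b_h+\frac\epsilon4\Big(1-\frac{\langle x,\xi_h\rangle}m\Big),$$
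for a constant $b_h\le\Theta_h-1$. Action 1 is better at $x=\xi_h$, and action 2 is better at every other decision state. Moreover, $\min W_h^\star\ge b_h+7\epsilon/32$.

The two action values average to $b_h+\epsilon/8$. Suppose $\min W_h^{\hat\pi}>b_h+\epsilon/8$. Since $W_{h+1}^{\hat\pi}\le W_{h+1}^\star$, the policy must give the better action probability above $1/2$ at every decision state. It then identifies $\xi_h$ as the only decision state at which it favors action 1.

Draw the $\xi_h$ independently and uniformly from $\mathcal X$. Data laws that differ only in $\xi_h$ have KL divergence at most
$$K(2\epsilon)^2\cdot\frac{256}{15}\le\frac{\log n}4.$$
By Fano's inequality and $n\ge4$, identification fails with probability at least $1/4$. Hence
$$\mathbb E\big[\min W_h^\star-\min W_h^{\hat\pi}\big]\ge\frac{3\epsilon}{128}.$$
Lemma 4.1 gives $\mathfrak R(\mathcal M,s)\ge3\rho(H-2)\epsilon/128$, which is the claimed lower bound.

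It remains to check the three listed properties. Take $K$ as in Theorem 5.1 and so large that $\varepsilon<\min\{\rho,1/16\}$ and $3\eta<1/4$.

Every $p_{h,i}(t)$ is either $0$ or at least $13/16$, so $R_h=0$. Decision states have reduced value at most $\Theta_h-1+\epsilon/4$, so $B_h\subseteq\mathcal X$.

Under $\pi^\star$, $M_h$ vanishes outside $\mathcal X$ and is $O(K^{-1/2})$ on $\mathcal X$. Every $P\in\mathcal U$ enters $\mathcal X$ with probability at most $\rho$ per step. This gives the stated bound on (4).

Finally, $D_h\le2\sqrt{d/K}$ everywhere, and $D_h\gtrsim\sqrt{d/K}$ on $\mathcal X$. The kernel that mixes each factor with weight $\rho$ on a fixed $x\in\mathcal X$ belongs to $\mathcal U$. With (26), this gives both bounds on $\Phi(s)$. ∎

## D Proofs of Technical Lemmas

**Proof of Lemma 4.1.** Suppose $V_{h+1}^\pi=W_{h+1}^\pi+t$ for a constant $t$. By (1), the worst-case mean of $V_{h+1}^\pi$ under factor $i$ is
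$$T_{h,i}W_{h+1}^\pi+(1-\rho)t+\rho\big(\min W_{h+1}^\pi+t\big).$$
Since $\sum_i\phi_i=1$, the robust Bellman equation gives $V_h^\pi=W_h^\pi+t+\rho\min W_{h+1}^\pi$. The identity follows by induction.

The added constant does not depend on the action. So the same argument applies to the optimality equation, and the greedy actions for $V^\star$ and $W^\star$ coincide. The bounds on $W$ follow from monotonicity and $\sum_{j<H}(1-\rho)^j\le L$. ∎

**Proof of Lemma 4.2.** Write $p_f(t)=\mu_{h,i}(f>t)$. Since $G_{h,i}(f,\cdot)$ is concave with right derivative $p_f-\rho$, we have for all $a\le b$
$$T_{h,i}f-\max_{[a,b]}G_{h,i}(f,\cdot)=\int_b^\infty(p_f-\rho)_+\,dt+\int_{-\infty}^a(\rho-p_f)_+\,dt.$$
Apply this to $f$ with $[a,b]=[\alpha'-\eta,\alpha'+\eta]$, and to $f'$ with $a=b=\alpha'$. The claim follows from $p_f(t+\eta)\le p_{f'}(t)\le p_f(t-\eta)$. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Bernstein).** Let $Z_\tau$ be independent and centered, with $|Z_\tau|\le b$ and total variance $v$. With probability at least $1-2e^{-x}$, $|\sum_\tau Z_\tau|\le\sqrt{2vx}+bx$.

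**Lemma E.2 (Matrix Chernoff).** Let $A_\tau$ be independent positive semidefinite $d\times d$ matrices. Let $\lambda\ge0$, $\epsilon\in(0,1]$ and $S=\lambda I+\sum_\tau\mathbb EA_\tau\succ0$. If $A_\tau\preceq\epsilon^2S/(3\iota)$ almost surely, then with probability at least $1-2de^{-\iota}$,
$$(1-\epsilon)S\preceq\lambda I+\sum_\tau A_\tau\preceq(1+\epsilon)S.$$

This is [20, Theorem 1.1], after conjugating by $S^{-1/2}$ and splitting $\lambda I$ into small deterministic summands.

**Lemma E.3 (Weighted distribution functions).** Let $Y_\tau$ be independent real random variables, and let $w_\tau$ be fixed real numbers. With probability at least $1-e^{-\iota}$,
$$\sup_t\Big|\sum_\tau w_\tau\big(\mathbb I\{Y_\tau>t\}-\Pr(Y_\tau>t)\big)\Big|\le(4+\sqrt\iota)\|w\|_2.$$

*Proof.* By symmetrization, the mean of the supremum is at most $2\,\mathbb E\sup_t|\sum_\tau\epsilon_\tau w_\tau\mathbb I\{Y_\tau>t\}|$, where the $\epsilon_\tau$ are independent signs. After sorting the $Y_\tau$, these sums are partial sums of a martingale. Doob's $L^2$ inequality then bounds the mean by $4\|w\|_2$. Changing one $Y_\tau$ changes the supremum by at most $|w_\tau|$, so McDiarmid's inequality completes the proof. ∎

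**Lemma E.4 ([17, Lemma 1]).** For each even $k>0$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and
$$\mathbb E_{\nu_1}|t|-\mathbb E_{\nu_0}|t|=2\delta_k.$$
Here $\delta_k$ is the error of the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $k$. By Bernstein's theorem, $k\delta_k$ converges to a positive constant.
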